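# Global aspects of spectral optimization problems: a topological transfer principle from sparse vectors to low-rank matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the lower level sets of a matrix optimization problem with those of its restriction to diagonal matrices. The problem may combine any lower semicontinuous constraint or regularizer on the singular values or eigenvalues with any convex orthogonally invariant loss. We prove that both families of lower level sets have the same cohomology modulo 2, including all maps between levels, up to explicit shifts of degree. For arbitrary smooth defining functions and semialgebraic spectral constraints, a corresponding statement holds at every nondegenerate critical point. For rank constraints we also determine the cells to be attached. They are in bijection with the exponentially many T-stationary points which Lämmel and Shikhman found in the regularized reformulation of the cardinality constraint.

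**MSC-classification: 90C26, 58E05, 15A18, 55N31**

## 1 Introduction

This paper deals with spectral optimization problems
$$
\mathrm{SOP}:\quad \min_{X\in\mathbb R^{n\times m}}\ \Phi(X)+\Psi(X-B),
$$
where $n\le m$, and $\Phi,\Psi$ depend only on the singular values of their arguments. The loss $\Psi$ is convex, for instance the Frobenius, spectral or nuclear norm. The function $\Phi$ is merely lower semicontinuous and may take the value $+\infty$. It can express a rank constraint, a nonconvex penalty, or any closed condition on the singular values. After a singular value decomposition, $B$ is diagonal with entries $b_1\ge\dots\ge b_n\ge0$. Restricting $X$ to diagonal matrices then gives a vector problem $\mathrm{SOP}_0$. The constraint $\operatorname{rank}X\le s$ becomes the cardinality constraint $\|x\|_0\le s$.

The global structure of cardinality-constrained optimization problems (CCOP) was described by Lämmel and Shikhman. When the level passes a nondegenerate M-stationary point with $k$ nonzero entries, one has to attach
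$$
\binom{n-k-1}{s-k} \tag{1}
$$
cells to the lower level set [15]. Their regularized continuous reformulation has exactly this many T-stationary points above such a point [16], and these persist under the Scholtes-type regularization [17].

One may suspect that this growth is caused by the discrete choice of a support, and that it disappears when supports are replaced by a connected family of subspaces. Indeed, for generic data the best $s$-sparse approximation problem in the Euclidean norm has $\binom ns$ local minimizers, while the best rank-$s$ approximation problem has one. The known transfer principles between vectors and matrices do not decide the matter. They concern convexity [18], minimizers [21, 22, 23], or smooth critical points [7, 8].

We show that the topological complexity is preserved exactly and only moves to other degrees. Our results are as follows.

1. The cohomology groups of the lower level sets of SOP and $\mathrm{SOP}_0$ split into the same summands, one for each signed ordering of the coordinates. For SOP the degree of a summand is raised by a weighted number of inversions. No smoothness, semialgebraicity or genericity is assumed (Theorem 1).
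2. For arbitrary smooth defining functions and any closed semialgebraic spectral constraint, the change of cohomology at a nondegenerate critical point is computed by a vector problem (Theorem 2).
3. For rank constraints the number of attached cells is again (1), and their dimensions are explicit (Theorem 3). As a consequence, the mountain pass inequality needs only saddle points of maximal rank, in contrast to CCOP.

The lower level sets of SOP are not orthogonally invariant, because $B$ breaks the symmetry, and they can be very irregular. Our approach is to fiber them over the singular values. On the fibers we use the cycles of Bott and Samelson [5]. We show that one family of such cycles is adapted to all convex losses at once, and we control its collapse when singular values collide. This splits the direct image of the constant sheaf on the whole epigraph.

Section 2 fixes the setting. Section 3 proves the global transfer principle. Section 4 treats general defining functions and rank constraints. Section 5 relates the results to earlier work.

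We write $E_{ij}$ for the matrix units, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ for the Frobenius product and norm. All homology and cohomology has coefficients in $\mathbb F=\mathbb Z/2$. By $H_c^*$ we denote sheaf cohomology with compact supports, and $H_c^*(Y,Y')=H_c^*(Y\setminus Y')$ for closed $Y'\subset Y$. For compact pairs this is Čech cohomology, and for compact triangulable pairs it is singular cohomology.

## 2 Spectral optimization problems

We treat singular values and eigenvalues together. We also allow $p\ge0$ further coordinates on which all groups act trivially. They will carry ordinary constraints in Section 4.

- **(R)** $V=\mathbb R^{n\times m}\times\mathbb R^p$. The group $K=O(n)\times O(m)$ acts by $X\mapsto UXU'^T$, and $W$ is the group of signed permutations of $n$ coordinates.
- **(S)** $V=\mathrm{Sym}_n\times\mathbb R^p$. The group $K=O(n)$ acts by $X\mapsto UXU^T$, and $W$ is the group of permutations.

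Let $V_0=\mathbb R^n\times\mathbb R^p$ be the subspace of elements with diagonal matrix part. The following linear forms on $V_0$ are called *roots*.

| root $\alpha$ | subspace $V_\alpha$ | setting |
|---|---|---|
| $x_i-x_j$, $i<j$ | $\operatorname{span}\{E_{ij}+E_{ji}\}$ | (R), (S) |
| $x_i+x_j$, $i<j$ | $\operatorname{span}\{E_{ij}-E_{ji}\}$ | (R) |
| $x_i$ | $\operatorname{span}\{E_{il}\mid l>n\}$ | (R) |

The space $V$ is the orthogonal sum of $V_0$ and the $V_\alpha$. Let $C\subset V_0$ be the cone on which all roots are nonnegative. The orbit $KX$ meets $C$ in exactly one point $\sigma(X)$, and it meets $V_0$ in $W\sigma(X)$. The map $\sigma:V\to C$ is continuous and proper. "Invariant" always means $K$-invariant.

The vector problem is covered by a third setting.

- **(D)** $V=V_0$, $K=W$, and all $V_\alpha=0$, with $W$, $C$ and the roots taken from (R) or (S).

**Definition 1 (Degree shift).** For $x\in V_0$ we put $d(x)=\sum_{\alpha(x)<0}\dim V_\alpha$.

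In setting (R) this reads
$$
d(x)=|\{i<j\mid x_i<x_j\}|+|\{i<j\mid x_i+x_j<0\}|+(m-n)\,|\{i\mid x_i<0\}|.
$$
In (S) only the first term is present, and in (D) we have $d=0$.

We admit somewhat more general objective functions than in SOP.

**Assumption 1.** We have $b\in C$ and $F(X)=\Theta(X,X-b)$. Here $\Theta:V\times V\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, invariant in each argument separately, and quasiconvex in the second argument.

Besides SOP, this covers the minimization of $\Phi(X)$ subject to $\Psi(X-b)\le\tau$. If Assumption 1 holds in (R) or (S), then $F|_{V_0}$ satisfies it in (D).

We recall some facts on reflection groups, see [13, Chapter 1] and [4, Theorem 3.3.1]. The simple roots are $\alpha_i=x_i-x_{i+1}$ for $i<n$, together with $\alpha_n=x_n$ for signed permutations. The reflections $r_i$ in their kernels generate $W$. Let $\ell(w)$ be the length of a reduced, that is shortest, word for $w$. Put
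$$
\mathrm{Des}(w)=\{i\mid \ell(wr_i)<\ell(w)\},\qquad C_w=\{\lambda\in C\mid \alpha_i(\lambda)>0,\ i\in \mathrm{Des}(w)\},\qquad D_w=wC_w .
$$

- **(W1)** The stabilizer of $\lambda\in C$ in $W$ is generated by the $r_i$ with $\alpha_i(\lambda)=0$. The half-open cones $D_w$, $w\in W$, form a partition of $V_0$.
- **(W2)** Let $w=r_{i_1}\cdots r_{i_l}$ be reduced. The roots which are negative at a point of $D_w$ are exactly the $l$ distinct roots $\beta_j=r_{i_1}\cdots r_{i_{j-1}}\alpha_{i_j}$. Hence $d$ has on $D_w$ the constant value $d(w):=\sum_j\dim V_{\alpha_{i_j}}$.
- **(W3)** If $\alpha_i(w\lambda)<0$ for some $\lambda\in C$, then $\ell(r_iw)<\ell(w)$.
- **(W4)** Any two reduced words for $w$ are connected by moves $r_ir_jr_i\cdots\to r_jr_ir_j\cdots$, where the number of factors is the order of $r_ir_j$.

Let $K_0$ and $K_i$ be the subgroups of $K$ which fix $V_0$ and $\ker\alpha_i$ pointwise, respectively. Let $\mathfrak k$ be the Lie algebra of $K$, and put $V_{-\alpha}=V_\alpha$. The next lemma is classical in the theory of symmetric spaces. We verify it directly, since our groups are disconnected and some $V_\alpha$ may vanish.

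**Lemma 1 (Structure of the action).** *In all three settings the following holds.*

a) *For $v\in V_\alpha$ there is $\xi_v\in\mathfrak k$ with $\xi_vx=\alpha(x)v$ for all $x\in V_0$. The tangent space of the orbit at $x\in V_0$ is $\mathfrak kx=\bigoplus_{\alpha(x)\ne0}V_\alpha$.*

b) *If $x\in V_0$ and $\alpha_i(x)\neq0$, then $K_ix\cong K_i/K_0$ is a round sphere with antipodal points $x$ and $r_ix$. Its tangent space at these points is $V_{\alpha_i}$. Some $\dot r_i\in K_i$ acts on $V_0$ as $r_i$ and maps each $V_\alpha$ onto $V_{r_i\alpha}$.*

c) *The compact set $K(w)=K_{i_1}\cdots K_{i_l}$ does not depend on the reduced word $w=r_{i_1}\cdots r_{i_l}$. Here $K(1)=K_0$.*

**Proof.** In (D) we have $K_i=\{1,r_i\}$, so a) and b) are trivial. The alternating products of $K_i$ and $K_j$ which correspond to (W4) both equal the group generated by $r_i,r_j$. This gives c). We now treat (R). For (S) one takes $U'=U$ and omits the roots which are absent.

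a) A pair $(S,S')$ of skew matrices acts by $X\mapsto SX-XS'$. Put $S_{ij}=E_{ij}-E_{ji}$. For $i<j\le n<l$, the pairs $(S_{ij},S_{ij})$, $(S_{ij},-S_{ij})$ and $(0,S_{il})$ send $x\in V_0$ to
$$
(x_j-x_i)(E_{ij}+E_{ji}),\qquad (x_i+x_j)(E_{ij}-E_{ji}),\qquad -x_iE_{il},
$$
where the last formula also holds for $i=n$. These pairs span $\mathfrak k$ together with the $(0,S_{ll'})$, $l,l'>n$, which annihilate $V_0$.

b) The group $K_0$ consists of the pairs $(U,\operatorname{diag}(U,Q))$, where $U$ is a diagonal sign matrix and $Q\in O(m-n)$. For $i<n$, the group $K_i$ is the product of $K_0$ and a copy of $O(2)$ acting simultaneously on the rows and columns $i,i+1$. The group $K_n$ is the product of $K_0$ and a copy of $O(m-n+1)$ acting on the columns $n,\dots,m$. The orbits are therefore the stated spheres. The stabilizer of $x$ in $K_i$ is $K_0$, since $x$ and $\ker\alpha_i$ span $V_0$. For $\dot r_i$ we take the simultaneous transposition of rows and columns, or the sign change of column $n$.

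c) By (W4) it suffices to compare the alternating products of $K_i$ and $K_j$.

If $r_ir_j$ has order two, the two orthogonal groups from b) commute and are normalized by $K_0$. Thus $K_iK_j=K_jK_i$.

If the order is three, both triple products equal the product of $K_0$ and a copy of $O(3)$. Indeed, an orthogonal $3\times3$ matrix is made diagonal by Givens rotations in the planes $(2,3),(1,2),(2,3)$, and also by rotations in the planes $(1,2),(2,3),(1,2)$.

The order four occurs for $\{i,j\}=\{n-1,n\}$. Let $K'$ be the pointwise stabilizer of $\ker\alpha_{n-1}\cap\ker\alpha_n$. It acts on the lower right $2\times(m-n+2)$ block. In this block, the stabilizer of $e_1e_1^T$ in $K'$ is $K_n$, and its orbit consists of matrices $yz^T$ with unit vectors $y,z$. Given $y,z$, choose a unit vector in $\mathbb R^2$ orthogonal to $y-(z_1,z_2)$, and move it to $e_1$ by $K_{n-1}$. Afterwards $y_1=z_1$. An element of $K_n$ now keeps $y$ and moves $z$ to $(y,0)$. Finally, an element of $K_{n-1}$ moves $y(y,0)^T$ to $e_1e_1^T$. Hence $K'=K_{n-1}K_nK_{n-1}K_n$. Taking inverses gives $K'=K_nK_{n-1}K_nK_{n-1}$. ∎

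## 3 Global transfer principle

Lemmas 2–4 hold in all three settings. The first of them shows that, for every convex invariant loss, $w\lambda$ is a worst point of $K(w)\lambda$.

**Lemma 2 (Majorization).** *For $b,\lambda\in C$ and $X\in K(w)\lambda$ we have*
$$
X-b\in\operatorname{conv}\big(K\cdot(w\lambda-b)\big). \tag{2}
$$
*Moreover, $\langle b,X\rangle\ge\langle b,w\lambda\rangle$. If $b\in\operatorname{int}C$, equality holds only for $X=w\lambda$.*

**Proof.** Write $X=u\lambda$ with $u\in K(w)$. We prove (2) for all $b,\lambda$ by induction on $\ell(w)$. For $w=1$ we have $X=\lambda$.

Let $w\ne1$. By continuity we may assume $b,\lambda\in\operatorname{int}C$, so that $w\lambda\notin C$. Let $b'=b+\tau(w\lambda-b)$, $0<\tau<1$, be the last point in $C$ of the segment from $b$ to $w\lambda$. For some $i$ we have $\alpha_i(b')=0$, and hence $\alpha_i(w\lambda)<0$. By (W3) and Lemma 1c), we can write $w=r_iw'$ with $\ell(w')<\ell(w)$, and $u=u_1u'$ with $u_1\in K_i$, $u'\in K(w')$. Both $u_1$ and $r_i$ fix $b'$. Therefore
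$$
X-b=u_1(u'\lambda-b')+\tau(w\lambda-b),\qquad w'\lambda-b'=(1-\tau)\,r_i(w\lambda-b).
$$
By the induction hypothesis for $w'$ and $b'$, the term $u_1(u'\lambda-b')$ lies in $(1-\tau)\operatorname{conv}(K\cdot(w\lambda-b))$. This proves (2).

From (2) we get $\|X-b\|\le\|w\lambda-b\|$. Since $\|X\|=\|w\lambda\|$, the linear form $\langle\cdot,X-w\lambda\rangle$ is nonnegative on $C$. If it vanishes at an interior point, it vanishes on $V_0$. Then $w\lambda$ is the projection of $X$ onto $V_0$, and equality of the norms gives $X=w\lambda$. ∎

Next we construct cycles in $K(w)\lambda$ which depend continuously on $\lambda$.

**Lemma 3 (Cycles).** *For every $w\in W$ there are a closed manifold $\Gamma_w$ of dimension $d(w)$, possibly disconnected, and smooth maps $\gamma_{w,\lambda}:\Gamma_w\to K\lambda$, $\lambda\in C$. These maps are jointly continuous on $\Gamma_w\times C$, take values in $K(w)\lambda$, and have the following properties.*

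a) *The compact semialgebraic set $K(w)\lambda$ has dimension at most $d(w)$.*

b) *If $\lambda\notin C_w$, then $(\gamma_{w,\lambda})_*[\Gamma_w]=0$ in $H_{d(w)}(K(w)\lambda)$.*

c) *If $\lambda\in C_w$, then $w\lambda$ has exactly one preimage under $\gamma_{w,\lambda}$. At this preimage the differential is an isomorphism onto $\bigoplus_{\alpha(w\lambda)<0}V_\alpha$.*

**Proof.** In (D), let $W'$ be generated by the $r_i$, $i\in\mathrm{Des}(w)$. Put $\Gamma_w=wW'$ and $\gamma_{w,\lambda}(u)=u\lambda$. Lemma 1c) gives $K(w)r_i=K(w)$ for these $i$, so $\Gamma_w\subset K(w)$. Part a) is clear. If $r_i\lambda=\lambda$ for some $i\in \mathrm{Des}(w)$, the points $u$ and $ur_i$ cancel modulo 2. This is b). If $\lambda\in C_w$, then $W'$ and the stabilizer of $\lambda$ are generated by disjoint sets of simple reflections. They intersect trivially, which gives c).

In (R) and (S), fix a reduced word $w=r_{i_1}\cdots r_{i_l}$. If $n\in\mathrm{Des}(w)$, choose it with $i_l=n$. Put
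$$
\Gamma_w=K_{i_1}\times_{K_0}\cdots\times_{K_0}K_{i_l}/K_0,\qquad \gamma_{w,\lambda}[u_1,\dots,u_l]=u_1\cdots u_l\lambda .
$$
For $w=1$, let $\Gamma_w$ be a point. By Lemma 1b), $\Gamma_w$ is an iterated sphere bundle of dimension $d(w)$. It is mapped smoothly onto $K(w)\lambda$, which proves a).

For b), let $i\in\mathrm{Des}(w)$ and $\alpha_i(\lambda)=0$. Then $K(w)\lambda=K(wr_i)K_i\lambda=K(wr_i)\lambda$ has dimension at most $d(w)-\dim V_{\alpha_i}$. This settles the case $V_{\alpha_i}\neq0$. Otherwise $i=n=m$, and our word ends with $r_n$. Then $\gamma_{w,\lambda}$ factors through the map which forgets $u_l$. That map is a double covering, so it sends $[\Gamma_w]$ to zero.

For c), put $x^j=r_{i_j}\cdots r_{i_l}\lambda$ and $x^{l+1}=\lambda$. By (W2), $\alpha_{i_j}(x^j)<0$. Suppose $u_1\cdots u_l\lambda=x^1$, and fix any $b\in\operatorname{int}C$. Since $u_1^{-1}x^1\in K(r_{i_2}\cdots r_{i_l})\lambda$, Lemma 2 gives
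$$
\langle b,u_1^{-1}x^1\rangle\ge\langle b,x^2\rangle .
$$
On the sphere $K_{i_1}x^1$, the function $\langle b,\cdot\rangle$ has its unique maximum at $x^2$. Hence $u_1x^2=x^1$ and $u_1\in\dot r_{i_1}K_0$. After a change of representative, $u_1=\dot r_{i_1}$ and $u_2\cdots u_l\lambda=x^2$. Repeating the argument shows that $[\dot r_{i_1},\dots,\dot r_{i_l}]$ is the only preimage.

Varying the $j$-th factor at this point produces the subspace $\dot r_{i_1}\cdots\dot r_{i_{j-1}}V_{\alpha_{i_j}}=V_{\beta_j}$. Now (W2) and a count of dimensions complete the proof. ∎

These cycles describe the lower level sets on a single orbit.

**Lemma 4 (Lower level sets on an orbit).** *Let $b,\lambda\in C$, and let $\Omega\subset V$ be closed, convex and invariant. Put*
$$
O=K\lambda\cap(b+\Omega),\qquad W_O=\{w\in W\mid \lambda\in C_w,\ w\lambda\in O\}.
$$
*Then $K(w)\lambda\subset O$ for $w\in W_O$. For every $q$, the map*
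$$
H_c^q(O)\to\bigoplus_{w\in W_O,\ d(w)=q}\mathbb F,\qquad \omega\mapsto\big(\langle\gamma_{w,\lambda}^*\omega,[\Gamma_w]\rangle\big)_w \tag{3}
$$
*is an isomorphism.*

**Proof.** The inclusion follows from (2). We first prove (3) in a smooth situation. Let $b\in\operatorname{int}C$ and $\Psi=\Psi'+\delta\|\cdot\|^2$, where $\delta>0$ and $\Psi'$ is smooth, convex and invariant. Let $\varphi$ be the restriction of $\Psi(\cdot-b)$ to $K\lambda$, and write $O^t=\{\varphi\le t\}$.

*Step 1: critical points.* Invariance gives $\langle\nabla\Psi(Z),\xi Z\rangle=0$ for $\xi\in\mathfrak k$. Hence
$$
D\varphi(X)\,\xi X=\langle\nabla\Psi(X-b),\xi b\rangle . \tag{4}
$$
By Lemma 1a), $\mathfrak kb=V_0^\perp$. So $X$ is critical if and only if $\nabla\Psi(X-b)\in V_0$.

Invariance and Lemma 1a) also give $\nabla\Psi(Z)\in V_0$ for those $Z\in V_0$ at which no root vanishes. By continuity this holds on all of $V_0$. Conversely, let $\nabla\Psi(Z)\in V_0$, and let $Z_0$ be the projection of $Z$ onto $V_0$. Then $\langle\nabla\Psi(Z)-\nabla\Psi(Z_0),Z-Z_0\rangle=0$, and strong convexity yields $Z=Z_0$. Thus the critical set is $W\lambda$. By (W1), each critical point is $x=w\lambda$ for a unique $w$ with $\lambda\in C_w$.

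*Step 2: Hessians.* Let $v\in V_\alpha$ with $\alpha(x)\ne0$. We take $\xi=\xi_v/\alpha(x)$ in (4) and differentiate at $x$ in a tangent direction $v'$. This gives
$$
D^2\varphi(x)(v',v)=\frac{\alpha(b)}{\alpha(x)}\,\langle D^2\Psi(x-b)v',v\rangle .
$$
So the Hessian is $RP$, where $P$ is the positive definite compression of $D^2\Psi(x-b)$ to $\mathfrak kx$, and $R$ multiplies $V_\alpha$ by $\alpha(b)/\alpha(x)$. As $R$, $P$ and $RP$ are symmetric, $R$ and $P$ commute. Consequently, the Hessian is nonsingular, has index $d(w)$, and is negative definite on $\bigoplus_{\alpha(x)<0}V_\alpha$.

*Step 3: a basis.* Let $t$ be a critical value and $\varepsilon>0$ small. By Morse theory, $H_*(O^{t+\varepsilon},O^{t-\varepsilon})$ is the direct sum of the groups $H_*(O^t,O^t\setminus\{x\})\cong\mathbb F$ over the critical points $x$ on this level. In Morse coordinates, projection onto the negative subspace identifies such a group with the local homology of that subspace at the origin.

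Let $x=w\lambda$, $\lambda\in C_w$, be one of these points. By Lemma 2, both summands of $\varphi$ attain their maximum over $K(w)\lambda$ at $x$, and the second does so only there. Hence $\gamma_{w,\lambda}$ maps into $O^t$ and reaches the level $t$ only at $x$. By Lemma 3c), $x$ has a single preimage. By Lemma 3c) and Step 2, the composition of $\gamma_{w,\lambda}$ with the above projection is a local diffeomorphism there. So $[\Gamma_w]$ is mapped to the generator which belongs to $x$.

It follows that $H_*(O^{t+\varepsilon})\to H_*(O^{t+\varepsilon},O^{t-\varepsilon})$ is onto, and the exact sequence of the pair breaks into short exact sequences. By induction over the critical values, the classes $(\gamma_{w,\lambda})_*[\Gamma_w]$, $w\in W_{O^t}$, form a basis of $H_*(O^t)$ for every regular value $t$. Duality gives (3) for these sets.

*Step 4: the general case.* We may assume $\Omega\ne\emptyset$. Now let $\varphi$ be the restriction of $\operatorname{dist}(\cdot-b,\Omega)$ to $K\lambda$. We convolve the convex invariant function $\operatorname{dist}(\cdot,\Omega)$ with a radial mollifier, add a small multiple of $\|\cdot\|^2$, and move $b$ slightly into $\operatorname{int}C$. This yields functions $\varphi_j$ of the kind treated above with $|\varphi_j-\varphi|\le4^{-j}$.

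Choose a regular value $t_j\in(2\cdot4^{-j},3\cdot4^{-j})$ of $\varphi_j$, and put $O_j=\{\varphi_j\le t_j\}$. Then
$$
\{\varphi\le4^{-j}\}\subset O_j\subset\{\varphi\le4^{-j+1}\},
$$
so the compact sets $O_j$ decrease to $O$. For large $j$ we have $W_{O_j}=W_O$. The cycles do not depend on $j$, so the isomorphisms (3) for the $O_j$ commute with restriction. Continuity of Čech cohomology gives $H_c^*(O)=\varinjlim H_c^*(O_j)$, and (3) follows. ∎

To pass from orbits to the whole space we use two standard facts on locally compact Hausdorff spaces, see [14, Chapter II].

- *Proper base change.* If $\pi:E\to Y$ is proper, the stalk of $R^q\pi_*\mathbb F$ at $y$ is $H_c^q(\pi^{-1}(y))$. Moreover, $H_c^*(Y';R\pi_*\mathbb F)=H_c^*(\pi^{-1}(Y'))$ for locally closed $Y'\subset Y$. These identifications are natural.
- *Vietoris–Begle theorem.* A proper surjection whose fibers are compact intervals induces an isomorphism on $H_c^*$.

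For a locally closed set $L$ we write $\mathbb F_L$ for the constant sheaf on $L$, extended by zero. The lower level sets of the two problems are
$$
M^a=\{X\in V\mid F(X)\le a\},\qquad M_0^a=M^a\cap V_0 .
$$

**Theorem 1 (Global transfer).** *Let Assumption 1 hold in setting (R) or (S). Then, for all $a\in\mathbb R$ and all $q$,*
$$
H_c^q(M^a)\cong\bigoplus_{w\in W}H_c^{\,q-d(w)}(M_0^a\cap D_w),\qquad
H_c^q(M_0^a)\cong\bigoplus_{w\in W}H_c^{\,q}(M_0^a\cap D_w). \tag{5}
$$
*These isomorphisms commute with restriction from a higher to a lower level. The same formulas hold for the pairs $(M^c,M^a)$ and $(M_0^c,M_0^a)$ with $a<c$.*

**Proof.** We prove the first formula in all three settings. The second formula is the first one in setting (D).

Let $E=\{(X,t)\in V\times\mathbb R\mid F(X)\le t\}$ and $Y=C\times\mathbb R$. Since $E$ is closed, the map
$$
\pi:E\to Y,\qquad \pi(X,t)=(\sigma(X),t),
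$$
is proper. Its fiber over $(\lambda,t)$ is the set $O$ of Lemma 4 for $\Omega=\{Z\mid\Theta(\lambda,Z)\le t\}$. For $w\in W$ put
$$
Y_w=\{(\lambda,t)\in Y\mid F(w\lambda)\le t\},\qquad L_w=Y_w\cap(C_w\times\mathbb R).
$$
The set $Y_w$ is closed in $Y$, and $L_w$ is open in $Y_w$. We claim that
$$
R\pi_*\mathbb F\ \cong\ \bigoplus_{w\in W}\mathbb F_{L_w}[-d(w)] \tag{6}
$$
in the derived category of sheaves on $Y$.

Fix $w$ and write $d=d(w)$. The set
$$
E_w=\{(u\lambda,t)\mid u\in K(w),\ (\lambda,t)\in Y_w\}
$$
is closed, and it is contained in $E$ by Lemma 2. Let $\pi_w$ be the restriction of $\pi$ to $E_w$. Its nonempty fibers are the sets $K(w)\lambda$. By Lemma 3a) and base change, $R^q\pi_{w*}\mathbb F=0$ for $q>d$. Restriction to $E_w$, followed by truncation, therefore gives morphisms
$$
R\pi_*\mathbb F\longrightarrow R\pi_{w*}\mathbb F\longrightarrow (R^d\pi_{w*}\mathbb F)[-d]. \tag{7}
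$$

The maps $\gamma_{w,\lambda}$ define a continuous map $\Gamma_w\times Y_w\to E_w$ over $Y$. Pulling back along it and evaluating on $[\Gamma_w]$ gives a morphism of sheaves
$$
R^d\pi_{w*}\mathbb F\longrightarrow H^d(\Gamma_w)\otimes\mathbb F_{Y_w}\longrightarrow\mathbb F_{Y_w}.
$$
By Lemma 3b) it vanishes on all stalks over $Y_w\setminus L_w$. Hence it takes values in the kernel of $\mathbb F_{Y_w}\to\mathbb F_{Y_w\setminus L_w}$, which is $\mathbb F_{L_w}$. Composing with (7) we obtain a morphism $R\pi_*\mathbb F\to\mathbb F_{L_w}[-d(w)]$.

Together, these morphisms map the left-hand side of (6) to the right-hand side. A point $(\lambda,t)$ lies in $L_w$ exactly if $w\in W_O$ for the fiber $O$ over it. The map induced on the stalks of the $q$-th cohomology sheaves is therefore (3). By Lemma 4 it is bijective for all $q$ and all $(\lambda,t)$. This proves (6).

Let $E^a$ and $L_w^a$ be the parts of $E$ and $L_w$ where $t\le a$. Applying $H_c^q(C\times(-\infty,a];\,\cdot\,)$ to (6), we get
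$$
H_c^q(E^a)\cong\bigoplus_{w}H_c^{q-d(w)}(L_w^a),
$$
compatibly with restriction. Taking $C\times(a,c]$ gives the same formula for pairs.

The projection $E^a\to M^a$ has the fibers $[F(X),a]$. It is proper, because $F$ is bounded below on compact sets. The map $L_w^a\to M_0^a\cap D_w$, $(\lambda,t)\mapsto w\lambda$, is up to a homeomorphism the part of this projection which lies over $D_w$. By the Vietoris–Begle theorem both maps induce isomorphisms on $H_c^*$. They commute with the inclusions between levels, so by the five lemma they also induce isomorphisms for pairs. This proves (5). ∎

For $a\le c$, let $\beta(a,c)$ be the rank of the restriction $H_c^*(M^c)\to H_c^*(M^a)$, summed over all degrees. Define $\beta_0(a,c)$ in the same way for the vector problem.

**Corollary 1 (Barcodes of SOP and of $\mathrm{SOP}_0$).** *Under Assumption 1, the persistence modules $H_c^*(M^a)$ and $H_c^*(M_0^a)$, $a\in\mathbb R$, are isomorphic once the grading is forgotten. In particular, $\beta=\beta_0$. A compact lower level set $M^a$ is $\mathbb F$-acyclic if and only if $M_0^a$ is.*

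**Proof.** Sum (5) over $q$. A compact set is acyclic exactly if its total Betti number is one. ∎

**Example 1 (Low-rank approximation).** Let $n=m=2$ and $b=(2,1)$, and minimize $\|X-b\|^2$ subject to $\operatorname{rank}X\le1$. The vector problem has the local minimizers $(2,0)$ and $(0,1)$, with values $1$ and $4$. Their components merge at the origin on level $5$. The barcode consists of $[1,\infty)$ and $[4,5)$, both in degree zero. Since $d(0,1)=1$, the matrix problem has the same two bars with the second in degree one. The additional component has become a loop.

Now let $n,m,s,b$ be arbitrary, and use the spectral norm as loss. If the set $\{x\mid\|x\|_0\le s,\ \|x-b\|_\infty\le a\}$ is nonempty, it is star-shaped around the vector obtained from $b$ by setting all entries $b_i\le a$ to zero. Thus all nonempty lower level sets of the matrix problem are acyclic. ∎

Neither the choice of coefficients nor the convexity can be dropped.

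**Example 2 (Sharpness of the assumptions).** In setting (S), let $\Phi$ be the indicator function of the orthogonal projectors of rank one.

For $n=3$ and large $a$, the set $M^a$ is the real projective plane, while $M_0^a$ consists of three points. Over a field of characteristic different from two, the total Betti numbers are $1$ and $3$.

For $n=2$, $b=(1,0)$ and the nonconvex loss $\Psi(Z)=(\|Z\|^2-1)^2$, the set $M^0$ consists of two points, while $M_0^0$ is empty. ∎

The comparison is stable under perturbations which destroy the invariance.

**Corollary 2 (Matrix sensing vs. compressed sensing).** *Let $B$ have rank $r$ and singular values $b$. Let a linear map $\mathcal A$ satisfy*
$$
(1-\delta)\|Z\|^2\le\|\mathcal AZ\|^2\le(1+\delta)\|Z\|^2\quad\text{whenever }\operatorname{rank}Z\le r+s,
$$
*where $0\le\delta<1$. Let $\mathcal A_0$ be any linear map satisfying the same bounds on $(r+s)$-sparse vectors. Let $\tilde\beta$ and $\tilde\beta_0$ be the ranks defined above for $\|\mathcal A(X-B)\|^2$ on $\{\operatorname{rank}X\le s\}$ and for $\|\mathcal A_0(x-b)\|^2$ on $\{\|x\|_0\le s\}$. Then, with $\kappa=\frac{1+\delta}{1-\delta}$ and $0\le a\le c$,*
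$$
\tilde\beta(a,c)\ge\tilde\beta_0(a/\kappa,\kappa c),\qquad \tilde\beta_0(a,c)\ge\tilde\beta(a/\kappa,\kappa c).
$$

**Proof.** Let $\beta,\beta_0$ refer to the loss $\|\cdot\|^2$. The bounds give inclusions between lower level sets, and the rank of a composition is at most the rank of each factor. With Corollary 1 we obtain
$$
\tilde\beta(a,c)\ge\beta\left(\tfrac a{1+\delta},\tfrac c{1-\delta}\right)=\beta_0\left(\tfrac a{1+\delta},\tfrac c{1-\delta}\right)\ge\tilde\beta_0(a/\kappa,\kappa c).
$$
The second inequality follows in the same way. ∎

## 4 General defining functions and rank constraints

We now drop all invariance and convexity assumptions on the defining functions and consider
$$
\mathcal P:\quad\min_{z\in\mathbb R^N}\ f(z)\quad\text{s.t.}\quad A(z)\in\mathcal S .
$$
Here $f$ and $A:\mathbb R^N\to V$ are of class $C^\infty$, and $\mathcal S\subset V$ is closed, semialgebraic and invariant. The factor $\mathbb R^p$ accommodates equality and inequality constraints. By means of epigraphs it also accommodates semialgebraic spectral terms in the objective. In this section $M^a$ denotes the lower level sets of $\mathcal P$.

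We fix a semialgebraic Whitney stratification of $\mathcal S$ whose strata are permuted by $K$. The canonical stratification has this property, see [10, Chapter I]. Let $T_X$ be the tangent space of the stratum through $X$.

**Assumption 2.** All lower level sets of $\mathcal P$ are compact, and $\operatorname{im}DA(z)+T_{A(z)}=V$ at every feasible point $z$.

The second condition generalizes the linear independence constraint qualification. Under it, the preimages of the strata form a Whitney stratification of the feasible set.

**Definition 2 (Nondegenerate critical point).** A feasible point $\bar z$ with $\bar X=A(\bar z)$ is *critical* if $\nabla f(\bar z)=DA(\bar z)^*G$ for a multiplier $G\perp T_{\bar X}$. It is *nondegenerate* if

- **ND1:** $G$ is not orthogonal to any limit at $\bar X$ of tangent spaces of another stratum;
- **ND2:** the restriction of $f$ to the stratum through $\bar z$ has a nonsingular Hessian at $\bar z$.

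The number of negative eigenvalues of this Hessian is the *quadratic index* $QI$.

**Remark 1 (Genericity).** Replace $f$ by $f-\langle v,\cdot\rangle$ and $A$ by $A+Z$. For almost all $(v,Z)$, the constraint qualification holds and all critical points are nondegenerate. The qualification follows from Sard's theorem for the map $(z,X)\mapsto X-A(z)$, with $X$ in a stratum. For such $Z$, ND2 holds for almost all $v$, since almost all linear perturbations of a function on a submanifold are Morse functions. Finally, the pairs $(X,G)$ which violate ND1 form a semialgebraic set of dimension less than $\dim V$ [11, Part I, Section 1.8]. Hence the corresponding values $(\nabla f(z)-DA(z)^*G,\ X-A(z))$ form a null set. ∎

We use the following results of stratified Morse theory [11, Part I, Chapters 3 and 7]. They concern a smooth function with compact lower level sets on a closed Whitney stratified set.

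- If $[a,c]$ contains no critical value, the inclusion $M^a\subset M^c$ is a homotopy equivalence.
- Suppose that there is exactly one critical point with value in $[a,c]$, that it is nondegenerate, and that its value lies in $(a,c)$. Then, up to homotopy, $M^c$ arises from $M^a$ by attaching the product of the pair (disc of dimension $QI$, its boundary) with the *normal Morse data*.
- The normal Morse data are computed in a slice normal to the stratum. They depend neither on the slice nor on the function, as long as the differential at the point is fixed. They have the homotopy type of $(\operatorname{cone}L,L)$. The *lower half-link* $L$ is the part of the slice within a small ball and on a level slightly below the critical one.

In the situation of the second item we say that $[a,c]$ *isolates* the critical point. We call $\sum_q\dim H_c^q(M^c,M^a)$ its *multiplicity*. For a nondegenerate M-stationary point of CCOP the multiplicity is (1).

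Since $\mathfrak k\bar X\subset T_{\bar X}$, a multiplier is orthogonal to $\mathfrak k\bar X$. For the matrix parts this means that $\bar XG^T$ and $\bar X^TG$ are symmetric. Hence $\bar X$ and $G$ can be diagonalized simultaneously [9]. Replacing $A$ by $uA$ for a suitable $u\in K$, we may therefore assume
$$
\bar X,G\in V_0,\qquad \bar X-\tau G\in C\ \text{ for all small }\tau>0. \tag{8}
$$
We put $\mathcal S_0=\mathcal S\cap V_0$ and
$$
f_\tau(X)=\langle G,X-\bar X\rangle+\frac1{2\tau}\|X-\bar X\|^2 .
$$

**Theorem 2 (Local transfer).** *Let Assumption 2 hold, and let $[a,c]$ isolate a nondegenerate critical point $\bar z$ of $\mathcal P$, normalized as in (8).*

a) *For every sufficiently small $\tau>0$, and then every sufficiently small $\varepsilon>0$,*
$$
H_c^q(M^c,M^a)\cong\bigoplus_{w\in W}H_c^{\,q-QI-d(w)}\big(\{x\in\mathcal S_0\cap D_w\mid-\varepsilon<f_\tau(x)\le\varepsilon\}\big).
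$$

b) *Consider any vector problem of type $\mathcal P$ with constraint set $\mathcal S_0$. Suppose that it satisfies the same hypotheses at a critical point with constraint value $\bar X$ and multiplier $G$. Then this point has the same multiplicity as $\bar z$.*

**Proof.** a) We first check that $\bar z$ is nondegenerate in the sense of [11]. By transversality, a limit at $\bar z$ of tangent spaces of another stratum has the form $DA(\bar z)^{-1}(Q)$, where $Q\supset T_{\bar X}$ is such a limit for $\mathcal S$. We have $Q=T_{\bar X}+(Q\cap\operatorname{im}DA(\bar z))$. If $\nabla f(\bar z)$ were orthogonal to $DA(\bar z)^{-1}(Q)$, then $G$ would be orthogonal to $Q$. This contradicts ND1.

The map $A$ sends a small normal slice at $\bar z$ diffeomorphically onto a normal slice at $\bar X$, and it respects the strata. It transforms $f$ into a function with differential $\langle G,\cdot\rangle$ at $\bar X$. Hence $f$ at $\bar z$ and $f_\tau|_{\mathcal S}$ at $\bar X$ have the same normal Morse data. On the stratum through $\bar X$, the Hessian of $f_\tau$ is a fixed form plus $\tau^{-1}$ times the identity. For small $\tau$, the point $\bar X$ is thus a nondegenerate critical point of $f_\tau|_{\mathcal S}$ with quadratic index zero.

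We claim that, for all but finitely many $\tau$, it is the only critical point with value zero. Otherwise, semialgebraic selection provides an interval and a $C^1$ curve $X(\tau)\ne\bar X$ in a single stratum such that $X(\tau)$ is critical for $f_\tau$ and $f_\tau(X(\tau))=0$. Differentiating this identity gives $-\|X(\tau)-\bar X\|^2/(2\tau^2)=0$, a contradiction.

The function $f_\tau|_{\mathcal S}$ has compact lower level sets. Being semialgebraic, it has finitely many critical values. So $[-\varepsilon,\varepsilon]$ isolates $\bar X$ for small $\tau$ and $\varepsilon$. Applying stratified Morse theory to both problems, we get
$$
H_c^q(M^c,M^a)\cong H_c^{q-QI}\big(\mathcal S\cap\{f_\tau\le\varepsilon\},\ \mathcal S\cap\{f_\tau\le-\varepsilon\}\big).
$$
Up to a constant, $f_\tau(X)$ equals $\|X-b\|^2/(2\tau)$ with $b=\bar X-\tau G\in C$. The sum of $f_\tau$ and the indicator function of $\mathcal S$ therefore satisfies Assumption 1. Theorem 1 for pairs gives a).

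b) The same proof applies in setting (D) and yields the same summands without the shifts $d(w)$. It remains to sum over $q$. ∎

We specialize to rank-constrained optimization problems
$$
\mathrm{RCOP}:\quad\min_{X\in\mathbb R^{n\times m}}f(X)\quad\text{s.t.}\quad h(X)=0,\quad g(X)\ge0,\quad\operatorname{rank}X\le s,
$$
where $0\le s<n\le m$. Here $A(X)=(X,h(X),g(X))$. The set $\mathcal S$ is the product of the matrices of rank at most $s$, the origin, and a nonnegative orthant. We stratify it by rank and by the faces of the orthant. Then $\mathcal S_0$ is the constraint set of CCOP.

A feasible matrix $\bar X$ of rank $k$ is critical if
$$
\nabla f(\bar X)=\sum_i\eta_i\nabla h_i(\bar X)+\sum_{j\text{ active}}\mu_j\nabla g_j(\bar X)+\Lambda,\qquad \bar X^T\Lambda=0,\quad\Lambda\bar X^T=0 .
$$
Condition ND1 becomes
$$
\mu_j\ne0\ \text{ for all active }j,\qquad \operatorname{rank}\Lambda=n-k\ \text{ if }k<s. \tag{9}
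$$
To see this, consider the limits at $\bar X$ of normal spaces to the matrices of rank $k'>k$. They are the spaces $\{\Lambda\mid\Lambda^TU=0,\ \Lambda U'=0\}$, where $U$ and $U'$ are $k'$-dimensional subspaces containing the column and row space of $\bar X$. A multiplier $\Lambda$ lies in one of them exactly if $\operatorname{rank}\Lambda\le n-k'$. The rank condition in (9) is the matrix form of NDM3 in [16].

Theorem 2b) predicts the multiplicity (1). The next theorem refines this to a statement on the homotopy type.

**Theorem 3 (Cell-attachment for RCOP).** *Let Assumption 2 hold, and let $[a,c]$ isolate a nondegenerate critical point $\bar X$ of rank $k$.*

*If some $\mu_j$ is negative, then $M^a\subset M^c$ is a homotopy equivalence. If all $\mu_j$ are positive, then $M^c$ is homotopy equivalent to $M^a$ with one cell attached for each set*
$$
J\subset\{2,\dots,n-k\},\qquad|J|=s-k .
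$$
*The cell belonging to $J$ has dimension $QI+\sum_{j\in J}j$. The multiplicity of $\bar X$ equals (1), so fewer cells do not suffice.*

**Proof.** Put $\nu=n-k$ and $\rho=s-k$. A matrix $Z$ with $\bar X^TZ=0$ and $Z\bar X^T=0$ satisfies $\operatorname{rank}(\bar X+Z)=k+\operatorname{rank}Z$. As in the proof of Theorem 2, the normal Morse data are therefore those of the linear function $\langle\Lambda,Z\rangle+\mu^Ty$ at the apex of the cone
$$
\{(Z,y)\mid Z\in\mathbb R^{\nu\times(m-k)},\ \operatorname{rank}Z\le\rho,\ y\ge0\},
$$
where $y$ is indexed by the active inequalities. By radial projection and semialgebraic triviality, $L$ is homotopy equivalent to the part of this cone on which the function is negative.

If $\mu_j<0$, this part is star-shaped around $(0,e_j)$. Then $L$ is contractible, and the first assertion follows.

Let all $\mu_j$ be positive. We shrink $y$ to zero. If $\rho=0$, then $L$ is empty, and one cell of dimension $QI$ is attached. So let $\rho\ge1$. By (9), invertible row and column operations bring $\Lambda$ to the form $-(I,0)$. The homotopy
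$$
(1-t)Z+t\,(ZZ^T,0),\qquad 0\le t\le1,
$$
does not enlarge the column space and keeps the trace of the left square block positive. It ends in the set of those $(Z',0)$ with $Z'\succeq0$, and it preserves that set. After normalizing the trace we obtain
$$
L\simeq\Delta:=\{Z\in\mathrm{Sym}_\nu\mid Z\succeq0,\ \operatorname{tr}Z=1,\ \operatorname{rank}Z\le\rho\}.
$$

We identify $\Delta$ with a Thom space, following the idea of [1], see also [2]. Let $\hat Z$ arise from $Z$ by deleting the first row and column. The closed semialgebraic set $\Delta'=\{Z\in\Delta\mid\operatorname{rank}\hat Z<\rho\}$ is star-shaped around $E_{11}$. Hence $\Delta\simeq\Delta/\Delta'$, which is the one-point compactification of $\Delta\setminus\Delta'$.

Let $Z\in\Delta\setminus\Delta'$. The range $U$ of $\hat Z$ lies in the Grassmannian $\mathrm{Gr}(\rho,\nu-1)$. Rescale $Z$ so that $\det(\hat Z|_U)=1$. Then $Z$ is described by $U$, the traceless symmetric operator $\log(\hat Z|_U)$, and the vector $(Z_{21},\dots,Z_{\nu1})\in U$. These data can be chosen freely, and $Z_{11}$ is determined by $\operatorname{rank}Z=\rho$. Thus $\Delta/\Delta'$ is the Thom space of a vector bundle of rank $\frac{\rho(\rho+1)}2-1+\rho$ over $\mathrm{Gr}(\rho,\nu-1)$.

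The Schubert cells of this Grassmannian are indexed by the sets $J$ in the statement. They have the dimensions $\sum_{j\in J}(j-1)-\frac{\rho(\rho+1)}2$. The Thom space consequently has a base point and one cell of dimension $\sum_{j\in J}j-1$ for each $J$, see [20, §§6, 18]. Passing to $(\operatorname{cone}L,L)$ raises these dimensions by one, and the disc adds $QI$.

Finally, the Schubert cells give a basis of the homology modulo 2 of the Grassmannian. By the Thom isomorphism, the multiplicity equals the number of sets $J$, which is (1). ∎

**Remark 2 (Cells of RCOP and T-stationary points).** Let $\bar x$ be a nondegenerate M-stationary point of CCOP with $k$ nonzero entries. Number its zero entries by $1,\dots,n-k$ in decreasing order of the regularization weights of [16]. By the proof of [16, Theorem 2], the T-stationary points above $\bar x$ correspond to their biactive index sets. These are exactly the sets $J$ of Theorem 3. The T-index is $QI+|J|$, whereas the cell for RCOP has dimension $QI+\sum_{j\in J}j$. ∎

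**Corollary 3 (Mountain pass for RCOP).** *Let Assumption 2 hold, and let the feasible set of RCOP be connected. Suppose that there are finitely many critical points, all nondegenerate and with distinct values. If RCOP has $r$ local minimizers, then it has at least $r-1$ critical points of rank exactly $s$ with positive $\mu_j$ and $QI=1$.*

**Proof.** At a local minimizer, $L$ is empty and $QI=0$, so a new component appears. High lower level sets are connected. Hence at least $r-1$ cells of dimension one are attached. By Theorem 3, a point of rank $k<s$ contributes only cells of dimension at least two. A point of rank $s$ contributes one cell of dimension $QI$ if all $\mu_j$ are positive, and none otherwise. ∎

For CCOP the corresponding statement is false. In Example 1, the two sparse minimizers are joined only through the origin.

## 5 Comparison to the literature

*Minimizers.* The reduction of global minimizers to a vector problem goes back to the Eckart–Young–Mirsky theorem [21]. General versions have recently been given by Noferini and Poloni [22] and by Wang [23]. Massey, Rios and Stojanoff [19] show that, on a single unitary orbit, local minimizers of a strictly convex unitarily invariant distance are global. Theorem 1 concerns all levels and all degrees.

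*Critical points.* The closest transfer principle known to us is the following.

**Proposition 1 (Smooth critical points, see [8, Theorem 3.7]).** *Let $\mathcal S\subset\mathbb R^{n\times m}$ be invariant, and let the data matrix have distinct singular values. Then the critical points of the Frobenius distance on the smooth part of $\mathcal S$ correspond bijectively to those of the vector problem on the smooth part of $\mathcal S_0$.*

Algebraic counterparts are proved in [3, 7]. These results do not treat singular points, where the multiplicities (1) arise. They also do not say which critical points create or destroy a given cohomology class. Theorem 1 transfers this information as well, for every convex invariant loss and every data matrix.

*Topological tools.* For a single orbit and the Frobenius loss, Lemma 4 is essentially due to Bott and Samelson [5], see also [12]. The cycles of Lemma 3 in the matrix settings are theirs, and the proof of Lemma 2 adapts their folding of segments. For $W$-invariant complexes, which corresponds to $b=0$, a splitting like the second formula in (5) is due to Davis [6]. We took the cycles for setting (D) from there. For compact semialgebraic level sets, Smith theory bounds the total Betti number of $M_0^a$ by that of $M^a$, because $V_0$ is the fixed set of a group of sign changes. To our knowledge, the equality, the splitting (6), and its consequences (5) for non-invariant lower level sets are new.

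*Nonsmooth Morse theory.* Berkolaiko and Zelenko [2] compute the local Morse data of a single ordered eigenvalue of a generic matrix family. This corresponds to taking for $\mathcal S$ the epigraph of one eigenvalue. In that case they also obtain integer homology and treat Hermitian matrices, which we do not. The space $\Delta$ and its relation to Grassmannians appear in their work and go back to Agrachev [1]. Theorem 2 applies to every closed semialgebraic spectral constraint. Theorem 3 shows that $\Delta$ also governs the rank-deficient critical points of RCOP.

## Conclusions

Passing from vectors to matrices preserves the cohomology modulo 2 of the lower level sets, together with the levels at which classes appear and vanish. Only the degrees change, by a weighted count of inversions. This explains why low-rank approximation can have a single local minimizer while sparse approximation has exponentially many. It also shows that the binomial multiplicity found by Lämmel and Shikhman is not caused by the discreteness of supports, since rank constraints have the same one. For general defining functions our comparison is local. How the cells of different critical points of RCOP are attached to each other remains open.

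## References

[1] A. A. Agrachev, Spaces of symmetric operators with multiple ground states, *Funct. Anal. Appl.* 45 (2011).

[2] G. Berkolaiko, I. Zelenko, Morse inequalities for ordered eigenvalues of generic self-adjoint families, arXiv:2304.04331.

[3] A. Bik, J. Draisma, A note on ED degrees of group-stable subvarieties in polar representations, arXiv:1708.07696.

[4] A. Björner, F. Brenti, *Combinatorics of Coxeter Groups*, Springer, 2005.

[5] R. Bott, H. Samelson, Applications of the theory of Morse to symmetric spaces, *Amer. J. Math.* 80 (1958), 964–1029.

[6] M. W. Davis, The homology of a space on which a reflection group acts, *Duke Math. J.* 55 (1987), 97–104.

[7] D. Drusvyatskiy, H.-L. Lee, G. Ottaviani, R. R. Thomas, The Euclidean distance degree of orthogonally invariant matrix varieties, arXiv:1601.07210.

[8] D. Drusvyatskiy, H.-L. Lee, R. R. Thomas, Counting real critical points of the distance to orthogonally invariant matrix sets, arXiv:1502.02074.

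[9] C. Eckart, G. Young, A principal axis transformation for non-Hermitian matrices, *Bull. Amer. Math. Soc.* 45 (1939), 118–121.

[10] C. G. Gibson, K. Wirthmüller, A. A. du Plessis, E. J. N. Looijenga, *Topological Stability of Smooth Mappings*, Lecture Notes in Math. 552, Springer, 1976.

[11] M. Goresky, R. MacPherson, *Stratified Morse Theory*, Springer, 1988.

[12] W.-Y. Hsiang, R. S. Palais, C.-L. Terng, The topology of isoparametric submanifolds, *J. Differential Geom.* 27 (1988), 423–460.

[13] J. E. Humphreys, *Reflection Groups and Coxeter Groups*, Cambridge University Press, 1990.

[14] M. Kashiwara, P. Schapira, *Sheaves on Manifolds*, Springer, 1990.

[15] S. Lämmel, V. Shikhman, Cardinality-constrained optimization problems in general position and beyond, arXiv:2106.08083.

[16] S. Lämmel, V. Shikhman, Global aspects of the continuous reformulation for cardinality-constrained optimization problems, arXiv:2212.13422.

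[17] S. Lämmel, V. Shikhman, Extended convergence analysis of the Scholtes-type regularization for cardinality-constrained optimization problems, arXiv:2212.14577.

[18] A. S. Lewis, The convex analysis of unitarily invariant matrix functions, *J. Convex Anal.* 2 (1995), 173–183.

[19] P. Massey, N. B. Rios, D. Stojanoff, Local Lidskii's theorems for unitarily invariant norms, arXiv:1806.11436.

[20] J. W. Milnor, J. D. Stasheff, *Characteristic Classes*, Princeton University Press, 1974.

[21] L. Mirsky, Symmetric gauge functions and unitarily invariant norms, *Quart. J. Math.* 11 (1960), 50–59.

[22] V. Noferini, F. Poloni, Matrix nearness problems revisited, arXiv:2610.40313.

[23] R. T. Wang, Matrix nearness problems via Lie algebra, arXiv:2611.28046.
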